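# THE ORDER OF SEMISMOOTHNESS OF LIPSCHITZ SEMIALGEBRAIC AND TAME MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract** Bolte, Daniilidis and Lewis proved that locally Lipschitz tame mappings are semismooth, and that semialgebraic ones are semismooth of some positive order. We quantify both statements. Consider a locally Lipschitz semialgebraic mapping of $n$ variables such that the graph of each component lies in finitely many hypersurfaces of degree at most $d$, where $d\ge2$. We prove that it is semismooth of order $(d-1)^{-n}$ at every point. This order is optimal up to a factor 16, and up to a factor $1+O(1/d)$ as $d\to\infty$, uniformly in $n$. In contrast, approximation by the directional derivative and semismoothness in the mean hold with the optimal order $1/(d-1)$ in every dimension. Hence a randomly perturbed Newton method converges locally to a regular zero with order $d/(d-1)$, almost surely. For locally Lipschitz tame mappings, we show that the modulus of semismoothness satisfies a locally uniform Dini condition, and that every continuous definable Dini modulus occurs.

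**Key words** Semismoothness, semialgebraic function, o-minimal structure, polar variety, conical approximation, nonsmooth Newton method.

## 1 Introduction

The local speed of the nonsmooth Newton method [16, 19] depends on how well generalized Jacobians at nearby points predict the value of the mapping at the solution. For a locally Lipschitz mapping $F$ from an open subset of $\mathbf R^n$ to $\mathbf R^m$, with Clarke Jacobian $\partial F$, this is measured by the *modulus of semismoothness*

$$\omega_x(r)=\frac1r\max\big\{\|F(y)-F(x)-A(y-x)\| : \|y-x\|=r,\ A\in\partial F(y)\big\}.$$

A directionally differentiable mapping is *semismooth* at $x$ if $\omega_x(r)\to0$ as $r\downarrow0$. It is *$\gamma$-order semismooth* if $\omega_x(r)=O(r^\gamma)$, and *strongly semismooth* if this holds with $\gamma=1$.

Bolte, Daniilidis and Lewis [2] proved that locally Lipschitz tame mappings are semismooth. In the semialgebraic and globally subanalytic cases they obtained, at each point, an unspecified order $\gamma>0$. Later work carried the qualitative statement over to subanalytic sets and set-valued mappings [10, 14], and to conservative generalized derivatives [6]. On the quantitative side, Chen, Ma and Sun [3] showed that projections onto spectrahedra can have arbitrarily small order as the dimension grows.

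Explicit exponents are available for various Łojasiewicz inequalities [1, 5, 11, 15]. For example, Basu and Mohammad-Nezhad [1] bound the exponent comparing two continuous semialgebraic functions of degree $d$ on a compact set by $(8d)^{2(n+7)}$. To apply such a bound to $\omega_x$ one must first eliminate quantifiers, which increases the degree. We know of no earlier sharp bound for the order of semismoothness in terms of degree and dimension.

Say that a semialgebraic mapping has *piecewise degree at most $d$* if the graph of each scalar component lies in finitely many algebraic hypersurfaces of degree at most $d$. Our main result (Theorem 3.6) is that a locally Lipschitz mapping of this kind, with $d\ge2$, satisfies

$$\omega_x(r)=O\big(r^{1/(d-1)^n}\big)\qquad\text{at every point }x. \tag{1.1}$$

Neither the number of pieces nor $m$ enters the exponent. For $d=2$ we get strong semismoothness. This covers the Fischer–Burmeister function $\sqrt{y_1^2+y_2^2}-y_1-y_2$ and the example in the introduction of [2].

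The exponent in (1.1) is nearly exact. If $\gamma(n,d)$ is the best order valid for the whole class, then for $n\ge2$ and $d\ge4$

$$(d-2)(d-3)(d-1)^{n-2}\ \le\ \frac1{\gamma(n,d)}\ \le\ (d-1)^n .$$

The order in (1.1) is exact when $n=1$ or $d=2$, and it is always within a factor 16 of $\gamma(n,d)$ (Theorem 3.8). We do not determine the exact value in the other cases.

The exponential dependence on $n$ is caused by thin sets. For the same class of mappings we prove

$$F(x+h)-F(x)-F'(x;h)=O\big(\|h\|^{1+1/(d-1)}\big)$$

in every dimension (Theorem 3.2), and we deduce that semismoothness of order $1/(d-1)$ holds on average over balls (Corollary 3.3). Both exponents are optimal. As an application, a random perturbation of the Newton iterates yields an order of convergence to regular zeros that does not depend on $n$ (Theorem 4.1).

Finally, for an arbitrary locally Lipschitz tame mapping, we strengthen the conclusion $\omega_x(r)\to0$ of [2] to

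$$\int_0^{r_0}\omega_x(r)\,\frac{dr}r\le C,$$

locally uniformly in $x$. In particular $\omega_x(r)=o(1/\log(1/r))$ at each point, whatever the o-minimal structure. Every continuous definable function satisfying this integrability condition is the modulus of some tame Lipschitz function (Theorem 3.9).

## 2 Preliminaries

**Notation** We write $\|\cdot\|$ for the Euclidean or Hermitian norm, $B(x,r)$ for a closed ball, and $\langle w,\nu\rangle=\sum w_j\nu_j$, also over $\mathbf C$. Throughout, $U\subset\mathbf R^n$ is open, $F:U\to\mathbf R^m$ is locally Lipschitz, and $F'(x;h)$ denotes the one-sided directional derivative. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they may depend on $F$ and on the base point.

At a point $y$ where $F$ is differentiable, put

$$\Delta_x(y)=\|F(y)-F(x)-F'(y)(y-x)\|.$$

Let $D$ be any set of differentiability points whose complement is null. By [4, Proposition 2.6.4], $\partial F(y)v$ is the convex hull of the limits of $F'(y')v$ as $y'\to y$ in $D$. Hence

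$$\|F(y)-F(x)-A(y-x)\|\le\limsup_{D\ni y'\to y}\Delta_x(y')\qquad\text{for all }A\in\partial F(y). \tag{2.1}$$

For a unit vector $u$, the derivative of $t\mapsto F(x+tu)$ belongs to $\partial F(x+tu)u$ for almost all $t$. Thus the derivative of $(F(x+tu)-F(x))/t$ has norm at most $\omega_x(t)/t$. If the latter function is integrable at 0, then $F$ is directionally differentiable at $x$ and

$$\|F(x+h)-F(x)-F'(x;h)\|\le\|h\|\int_0^{\|h\|}\omega_x(r)\,\frac{dr}r .$$

Consequently $\omega_x(r)=O(r^\gamma)$ implies the condition $F'(x+h;h)-F'(x;h)=O(\|h\|^{1+\gamma})$ used in [2]. The converse follows by passing to limits of Jacobians and integrating along rays in the same way. For plain semismoothness, see [19, Theorem 2.3].

"Definable" refers to an o-minimal structure on the real field [7, 8]. A mapping is *tame* if the intersection of its graph with each bounded box is definable in some such structure. A continuous tame mapping is therefore definable on each closed ball in its domain. We use definable choice, the fact that a definable mapping on an open set is $C^1$ off a definable null set, and the following consequence of cell decomposition.

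**Uniform monotonicity lemma** [7, 8] *Let $(\phi_a)$ be a definable family of functions on an interval $I$. There is an integer $N$ such that, for each $a$, the interval $I$ splits into at most $N$ points and $N$ open intervals on each of which $\phi_a$ is $C^1$, monotone and of constant sign.*

In particular, locally Lipschitz tame mappings are directionally differentiable.

**Definition 2.1.** A semialgebraic mapping $F:U\to\mathbf R^m$ has *piecewise degree at most $d$* if the graph of each component $F_i$ is contained in the union of the zero sets of finitely many nonzero real polynomials on $\mathbf R^{n+1}$ of degree at most $d$.

This holds whenever the graph of each component is a Boolean combination of polynomial equations and inequalities of degree at most $d$, because a graph has empty interior. Thus every semialgebraic mapping has finite piecewise degree. Note that the definition concerns the scalar components, not a description of the graph of $F$ in $\mathbf R^{n+m}$.

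**Example 2.2.** For $d\ge2$, the Lipschitz function $f(y)=\min\{1,|y_1|^{d/(d-1)}\}$ has piecewise degree at most $d$. It satisfies $f'(0;\cdot)=0$ and $\Delta_0(y)=f(y)/(d-1)$ near 0.

We also need two facts about complex varieties.

**Bézout inequality** [9, §§8.4 and 12.3] *Every irreducible component of the common zero set of polynomials of degrees $d_1,\dots,d_l\ge1$ has degree at most $d_1\cdots d_l$.*

**Symmetry of intersection numbers** [9, Theorem 2.4] *Let $S$ be an irreducible affine surface containing 0. Let $G,H$ be nonzero regular functions on $S$ whose divisors $\sum n_\Gamma\Gamma$ and $\sum n'_{\Gamma'}\Gamma'$ have no common component. Then*

$$\sum n_\Gamma\operatorname{ord}_0(H|_\Gamma)=\sum n'_{\Gamma'}\operatorname{ord}_0(G|_{\Gamma'}).$$

Here the order at 0 of a function on a curve is the sum of its orders along the branches of the curve at 0.

## 3 Approximation and semismoothness results

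### 3.1 Conical approximation of semialgebraic mappings

The lowest-degree form of a polynomial vanishing on the graph of $f$ also vanishes on the graph of $f'(x;\cdot)$. It may have many other zeros, however. We exclude them by a maximum principle based on the following lemma.

**Lemma 3.1.** *Let $R_1,\dots,R_J$ be nonzero real homogeneous polynomials on $\mathbf R^{n+1}$ of degrees $\mu_j\ge1$, and put $\psi=\min_j|R_j|^{1/\mu_j}$.*

*(i) There is $c>0$ such that every closed ball of radius $\rho$ contains a point where $\psi\ge c\rho$.*

*(ii) The restriction of $\psi$ to a semialgebraic set has finitely many local maximum values.*

**Proof.** (i) Fix a unit vector $v$ with $R_j(v)\ne0$ for all $j$. For any $w$ we can factor $R_j(w+sv)=R_j(v)\prod_{l}(s-s_{jl})$. There are $\mu=\sum\mu_j$ roots $s_{jl}\in\mathbf C$ in all, so some $s\in[-\rho,\rho]$ lies at distance at least $\rho/(2\mu)$ from each of them. Then $\psi(w+sv)\ge\min_j|R_j(v)|^{1/\mu_j}\rho/(2\mu)$.

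(ii) Each local maximum value is the maximum of $\psi$ over the intersection of the set with a ball of rational center and radius. These values therefore form a countable semialgebraic subset of $\mathbf R$, which is finite. □

**Theorem 3.2** (conical approximation). *Let $F:U\to\mathbf R^m$ be locally Lipschitz and semialgebraic, of piecewise degree at most $d$, where $d\ge2$. Then for every $x\in U$,*

$$\|F(x+h)-F(x)-F'(x;h)\|=O\big(\|h\|^{1+1/(d-1)}\big).$$

**Proof.** It suffices to treat one component $f$, with $x=0$ and $f(0)=0$. Let $L$ be a Lipschitz constant near 0. On $B=B(0,1)$ put $g_t(u)=f(tu)/t$ for small $t>0$, and $g_0=f'(0;\cdot)$. These functions are $L$-Lipschitz and $g_t\to g_0$ pointwise, so

$$\delta(t):=\max_B|g_t-g_0|\to0 .$$

We must show that $\delta(t)=O(t^{1/(d-1)})$.

Near the origin, the graph of $f$ is covered by the zero sets of nonzero polynomials $P_j$ of degree at most $d$ with $P_j(0)=0$. Let $R_j$ be the lowest-degree form of $P_j$, and define $\mu_j$ and $\psi$ as in Lemma 3.1.

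If $w$ lies on the graph of $g_t$, then $P_j(tw)=0$ for some $j$. If $P_j$ is homogeneous, then $R_j(w)=0$. Otherwise $\mu_j\le d-1$, and division by $t^{\mu_j}$ gives $|R_j(w)|\le Ct$. Hence there is a constant $C_1$ such that, for small $t>0$,

$$\psi\le C_1t^{1/(d-1)}\ \text{ on the graph of }g_t,\qquad \psi=0\ \text{ on the graph of }g_0. \tag{3.1}$$

The second assertion follows from the first by continuity.

Let $K_t$ be the compact set of points $(u,z)\in B\times\mathbf R$ with $z$ between $g_0(u)$ and $g_t(u)$, and let $M(t)=\max_{K_t}\psi$. Then $M(t)\to0$. Suppose that $M(t)>C_1t^{1/(d-1)}$. By (3.1), a maximizer lies on neither graph, so $K_t$ is a neighborhood of it in $B\times\mathbf R$. Thus $M(t)$ is a positive local maximum value of $\psi|_{B\times\mathbf R}$. By Lemma 3.1(ii) this is impossible for small $t$. Therefore

$$M(t)\le C_1t^{1/(d-1)}\qquad\text{for all small }t>0 .$$

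Now choose $u_0\in B$ with $|g_t(u_0)-g_0(u_0)|=\delta(t)$, and put $\rho=\delta(t)/(4L+2)$, which is less than 1 for small $t$. The ball $B((1-\rho)u_0,\rho)$ lies in $B\cap B(u_0,2\rho)$. On it, $g_t$ and $g_0$ differ from their values at $u_0$ by at most $2L\rho$. Since $\rho+2L\rho=\delta(t)/2$, the set $K_t$ contains the ball of radius $\rho$ centered at

$$\big((1-\rho)u_0,\ (g_t(u_0)+g_0(u_0))/2\big).$$

Lemma 3.1(i) gives $c\rho\le M(t)$, and the result follows. □

**Corollary 3.3** (semismoothness in the mean). *Under the assumptions of Theorem 3.2, for every $x\in U$,*

$$\frac1{\operatorname{vol}B(x,r)}\int_{B(x,r)}\Delta_x(y)\,dy=O\big(r^{1+1/(d-1)}\big).$$

**Proof.** For unit vectors $u$ and small $t>0$, put

$$G(t,u)=\frac{F(x+tu)-F(x)}t-F'(x;u).$$

Theorem 3.2 gives $\|G(t,u)\|\le Ct^{1/(d-1)}$. By the uniform monotonicity lemma, applied to each coordinate,

$$\int_0^r\|\partial_tG(t,u)\|\,dt\le Cr^{1/(d-1)}$$

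with $C$ independent of $u$. Wherever $F$ is differentiable we have $\Delta_x(x+tu)=t^2\|\partial_tG(t,u)\|$. Integration in polar coordinates completes the proof. □

**Remark 3.4.** By Example 2.2, the exponents in Theorem 3.2 and Corollary 3.3 are optimal for every $n\ge1$ and $d\ge2$.

### 3.2 The order of semismoothness of semialgebraic mappings

Pointwise semismoothness is a bound on the angle between a secant and the tangent hyperplane of the graph. We estimate this angle on a whole complex hypersurface, so that the way in which the pieces of the graph fit together plays no role.

That the angle tends to zero is Whitney's lemma [22]. Its decay with some positive exponent goes back to Hironaka [12], and the blow-up and polar curves used below are classical tools of Teissier [21]. Our contribution is the value of the exponent. The last step of the proof was suggested by an inequality of Huh [13, Theorem 2] for hypersurfaces with isolated singularities. Here the singularities are arbitrary.

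**Proposition 3.5.** *Let $P\in\mathbf C[w_0,\dots,w_n]$ be irreducible of degree $d\ge2$, with $n\ge1$ and $P(0)=0$. There is $C>0$ such that*

$$|\langle w,\nabla P(w)\rangle|\le C\,\|w\|^{1+1/(d-1)^n}\,\|\nabla P(w)\|$$

*for all $w$ near 0 with $P(w)=0$.*

**Proof.** Put $X=\{P=0\}$, $N=(d-1)^n$ and

$$R=d\cdot P-\langle w,\nabla P\rangle .$$

By Euler's identity, $\deg R\le d-1$. If $P$ is homogeneous, then $R=0$ and there is nothing to prove. Otherwise $R\ne0$, and $R$ does not vanish identically on $X$ because $\deg R<d$.

*Step 1: reduction to a bound on multiplicities.* Let $X^\circ=\{w\in X: w\ne0,\ \nabla P(w)\ne0\}$. Let $Y$ be the normalization of the closure, in $X\times\mathbf P^n\times\mathbf P^n$, of the graph of

$$X^\circ\ni w\mapsto([w],[\nabla P(w)]).$$

Denote the three projections of $Y$ by $\pi,\xi,\nu$. The map $\pi$ is proper and is an isomorphism over $X^\circ$. The map $(\pi,\xi,\nu)$ is finite.

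On the open set $Y_{ij}=\{\xi_i\ne0,\ \nu_j\ne0\}$ we have $w_l=w_i\xi_l/\xi_i$, so $\pi^{-1}(0)$ is defined there by $w_i=0$. Hence each irreducible component $E$ of $\pi^{-1}(0)$ is a projective variety of dimension $n-1$. Let $q$ be the order of $w_i$ along $E$, in any chart that meets $E$. Consider the regular function on $Y_{ij}$ given by

$$\eta=\frac{\langle\xi,\nu\rangle}{\xi_i\nu_j},\qquad\text{which equals }\ \frac{\langle w,\nabla P\rangle}{w_i\,\partial_jP}\ \text{ over }X^\circ .$$

It is not identically zero. At a general point $p$ of $E$ the following hold:

- $Y$ and $E$ are smooth, and $(\xi,\nu)|_E$ is an immersion;
- $w_i$ is a unit times the $q$-th power of a local equation of $E$;
- near $p$, the set $Y\setminus E$ lies over $X^\circ$ and $\eta$ has no zero on it.

A holomorphic arc through $p$ transversal to $E$ projects to an injective arc $w(s)=s^q(\bar\xi+O(s))$ in $X$, where $[\bar\xi]=\xi(p)$. This arc parametrizes a branch of multiplicity $q$. The identity $\langle w'(s),\nabla P(w(s))\rangle=0$ gives $\eta(p)=0$ in the limit. Thus $\eta$ vanishes on $E$.

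We shall prove that

$$q\le N\qquad\text{for every component }E. \tag{3.2}$$

Granting this, $\eta^N/w_i$ has no pole along any divisor of the normal variety $Y_{ij}$. It is therefore regular, and so locally bounded. Since $\pi$ is proper, the proposition follows by covering $\pi^{-1}(0)$ with finitely many neighborhoods.

If $n=1$, then $q$ is at most the multiplicity of $P$ at 0, which is at most $d-1$. Assume from now on that $n\ge2$.

*Step 2: a curve through the origin.* Suppose that $n-1$ functions, each of the form $\xi_l/\xi_i-c$ or $\nu_l/\nu_j-c$, vanish at a general point $p\in E$ and restrict to local coordinates on $E$ there. Their common zero set near $p$ is an arc transversal to $E$. Let $w(s)$ be its projection to $X$. Let $G_1,\dots,G_{n-1}$ be the corresponding polynomials $w_l-cw_i$ or $\partial_lP-c\,\partial_jP$.

Since $\pi$ is an isomorphism over $X^\circ$, the set $\{P=G_1=\dots=G_{n-1}=0\}$ coincides with the arc near $w(s)$, for small $s\ne0$. Hence the arc lies in a one-dimensional irreducible component $\Gamma_0$ of this set, and

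$$q\le\operatorname{mult}_0\Gamma_0\le\deg\Gamma_0 .$$

If $\xi$ is not constant on $E$, we can choose such functions with at least one of the first form. The Bézout inequality then gives $\deg\Gamma_0\le d(d-1)^{n-2}$. For $d\ge3$ this is at most $N$. For $d=2$, the curve $\Gamma_0$ is a line or an irreducible conic, so it is smooth and $q=1$. This proves (3.2) when $\xi$ is not constant on $E$.

*Step 3: the case where $\xi\equiv[\bar\xi]$ on $E$.* Now $\nu|_E$ is finite, so it maps $E$ onto the hyperplane $\bar\xi^\perp\subset\mathbf P^n$. A general line $\Lambda\subset\mathbf P^n$ meets this hyperplane transversally at $\nu(p)$, for a general point $p$ of $E$.

We need one more property of a general line. Let $\mathcal G\subset\mathbf C^{n+1}\times\mathbf P^n$ be the closure of the graph of $[\nabla P]$. It is irreducible of dimension $n+1$. Since $\langle w,\nabla P\rangle$ is a nonzero polynomial, the set

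$$Z=\{(w,\nu)\in\mathcal G: w\ne0,\ \langle w,\nu\rangle=0\}$$

has dimension at most $n$. For each $(w,\nu)\in Z$, the lines $\Lambda$ with $\nu\in\Lambda\subset w^\perp$ form a family of dimension $n-2$. The Grassmannian of lines has dimension $2n-2$. Therefore a general $\Lambda$ satisfies:

$$\text{only finitely many }(w,\nu)\in Z\text{ have }\nu\in\Lambda\subset w^\perp. \tag{3.3}$$

Fix such a line. A linear change of the variables $w$ affects neither $q$ nor the definition of $R$, so we may assume that $\Lambda=\{\nu_2=\dots=\nu_n=0\}$. Step 2 then applies with the polynomials $\partial_2P,\dots,\partial_nP$.

Let $S$ be an irreducible component of $\{\partial_2P=\dots=\partial_nP=0\}$ that contains $\Gamma_0$. Its dimension is at least 2, and $S\cap X$ is a curve near $w(s)$. Hence $S$ is a surface on which $P\not\equiv0$, and $\deg S\le(d-1)^{n-1}$. Neither $\nabla P$ nor $R$ vanishes at $w(s)$ for small $s\ne0$, so neither vanishes identically on $S$.

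Every $w\in S$ is thus a limit of points of $S$ where $\nabla P\ne0$. So there is $\nu\in\Lambda$ with $(w,\nu)\in\mathcal G$. If $w_0=w_1=0$, then $\Lambda\subset w^\perp$. By (3.3), the set $S\cap\{w_0=w_1=0\}$ is finite.

We can therefore choose $\lambda\in\mathbf C$ such that $\ell=w_1-\lambda w_0$ vanishes identically on no component of the curve $S\cap\{PR=0\}$. Let $\sum n_\Gamma\Gamma$ be the divisor of $\ell$ on $S$. Then $\sum n_\Gamma\deg\Gamma\le\deg S$, and neither $P$ nor $R$ vanishes identically on any $\Gamma$. Since $\Gamma_0$ is a component of the divisor of $P$ on $S$, the symmetry of intersection numbers gives

$$q\le\operatorname{ord}_0(\ell|_{\Gamma_0})\le\sum n_\Gamma\operatorname{ord}_0(P|_\Gamma). \tag{3.4}$$

Consider a branch of some $\Gamma$ at 0, with parameter $\tau$. Along it, $w_1=\lambda w_0$ and $\partial_jP=0$ for $j\ge2$. Hence

$$\frac{dP}{d\tau}=(\partial_0P+\lambda\partial_1P)\frac{dw_0}{d\tau},\qquad \langle w,\nabla P\rangle=(\partial_0P+\lambda\partial_1P)\,w_0 .$$

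Both $P$ and $w_0$ vanish at $\tau=0$, and $P\not\equiv0$. It follows that $P$ and $\langle w,\nabla P\rangle$ have the same order along the branch, so $R$ has at least that order. By (3.4) and Bézout's theorem,

$$q\le\sum n_\Gamma\operatorname{ord}_0(R|_\Gamma)\le(d-1)\sum n_\Gamma\deg\Gamma\le(d-1)^n .$$

This proves (3.2). □

**Theorem 3.6.** *Let $U\subset\mathbf R^n$ be open and let $F:U\to\mathbf R^m$ be locally Lipschitz and semialgebraic, of piecewise degree at most $d$, where $d\ge2$. Then $F$ is $(d-1)^{-n}$-order semismooth at every point of $U$.*

**Proof.** Assume that $x=0$ and $F(0)=0$. By (2.1), it suffices to show for each component $f$ that

$$|f(y)-\langle\nabla f(y),y\rangle|\le C\|y\|^{1+1/(d-1)^n} \tag{3.5}$$

for almost all $y$ near 0.

After factoring, the graph of $f$ near the origin is covered by the zero sets of finitely many irreducible complex polynomials $P_j$ of degree at most $d$ with $P_j(0)=0$. The semialgebraic sets $\{y:P_j(y,f(y))=0\}$ have null boundaries. The singular locus of $\{P_j=0\}$ has complex dimension at most $n-1$, so its real points project to a null subset of $\mathbf R^n$.

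Hence for almost every $y$ near 0 there is $P=P_j$ with the following properties: $f$ is $C^1$ near $y$, the function $P(\cdot,f(\cdot))$ vanishes near $y$, and $\nabla P(w)\ne0$ at $w=(y,f(y))$. Then $\nabla P(w)$ is a nonzero multiple of $(-\nabla f(y),1)$, and

$$|f(y)-\langle\nabla f(y),y\rangle|=\sqrt{1+\|\nabla f(y)\|^2}\ \frac{|\langle w,\nabla P(w)\rangle|}{\|\nabla P(w)\|}.$$

The right side vanishes if $P$ is linear. Otherwise, Proposition 3.5 and the Lipschitz property of $f$ give (3.5). □

### 3.3 Optimality of the order

We first construct a hypersurface on which Proposition 3.5 is nearly attained along a curve. It need not be a Lipschitz graph, so we splice a thin piece of it into one, using only surfaces of degree at most $d$. Chains of monomials are a familiar source of large Łojasiewicz exponents (see [1, 15]); the chain below is adapted to semismoothness.

**Proposition 3.7.** *Let $n\ge2$, $d\ge3$ and $k=d-1$. Let $m_0=w_n^k,m_1,\dots,m_n$ be monomials in $w_0,\dots,w_n$ of degree at most $d$, with linearly independent exponent vectors $\alpha_0,\dots,\alpha_n$. Suppose that $a\in\mathbf R^{n+1}$ satisfies*

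$$\langle\alpha_i,a\rangle=d\ \text{ for all }i,\qquad 0<a_0<a_1,\qquad a_0\le a_j<a_n\ \text{ for all }j<n .$$

*Then there is a Lipschitz semialgebraic function $f:\mathbf R^n\to\mathbf R$, of piecewise degree at most $d$, that is not $\gamma$-order semismooth at 0 for any $\gamma>a_1/a_0-1$.*

**Proof.** Write $w=(x,z)$ with $z=w_n$, and let $e_0,\dots,e_n$ be the standard basis. For $i\ge1$, write $m_i=x^{\beta_i}z^{b_i}$. Since $m_i\ne m_0$ has the same weight as $m_0$, we have $b_i<k$. Choose real numbers $\lambda_i$ with

$$\sum_{i=0}^n\lambda_i\alpha_i=(-a_1,a_0,0,\dots,0),$$

and put $P=\sum\lambda_im_i$. Pairing with $a$ shows that $\sum\lambda_i=0$. Along the curve $p(s)=(s^{a_0},\dots,s^{a_n})$, $s>0$, we therefore have

$$P(p(s))=0,\qquad\nabla P(p(s))=(-a_1s^{d-a_0},\ a_0s^{d-a_1},\ 0,\dots,0). \tag{3.6}$$

*Step 1: a tube around the curve.* Put $H_i=z^k-m_i-z^d$. For $0<\delta\le1/2$, let

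$$T=\{w\in(0,\infty)^{n+1}: z\le\delta,\ \ z^k\ge m_i\text{ and }H_i\le0\text{ for }i=1,\dots,n\}.$$

For $w\in T$, define $s$ by $z=s^{a_n}$, so that $z^k=s^d$. Then $m_i(w)=s^d(1+O(z))$ for all $i$. Taking logarithms and using the independence of the $\alpha_i$, we get

$$w_j=s^{a_j}(1+O(z))\qquad(j=0,\dots,n).$$

Thus $T\cup\{0\}$ is compact. Moreover, on $T$,

$$z\,\partial_nH_i=s^d(k-b_i+O(z)),\qquad w_j\partial_jH_i=O(s^d)\quad(j<n),$$

$$w_1\partial_1P=s^d(a_0+O(z)),\qquad w_0\partial_0P=O(s^d),\qquad w_j\partial_jP=O(s^dz)\quad(j\ge2).$$

The inequalities between the weights now show that, as $w\to0$ in $T$,

$$\frac z{w_j}\to0\quad(j<n),\qquad\frac{\nabla H_i}{\|\nabla H_i\|}\to e_n,\qquad\frac{\nabla P}{\|\nabla P\|}\to e_1. \tag{3.7}$$

*Step 2: a Lipschitz graph.* On the open positive orthant of $\mathbf R^n$, define

$$\varphi_i(x)=(x^{\beta_i})^{1/(k-b_i)},\qquad g(x)=\min\big\{w_0,\dots,w_{n-1},\ \max_{1\le i\le n}\varphi_i(x)\big\},$$

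and put $g=0$ elsewhere. The function $g$ is continuous and semialgebraic. Each $\partial_j\varphi_i$ is a constant multiple of $\varphi_i/w_j$, so $\nabla\varphi_i$ is bounded where $g=\varphi_i$. Hence $g$ is Lipschitz, with some constant $L$.

Let $V$ be a ball centered at $v=e_1+(L+1)e_n$, so small that every $v'=(x',z')\in V$ has $z'>L\|x'\|$, $v'_1\ge1/2$ and $v'_n\ge1/2$. By (3.7), we can fix $\delta$ so that on $T$

$$z<\min_{j<n}w_j,\qquad\langle\nabla H_i,v'\rangle>0,\qquad\langle\nabla P,v'\rangle>0\qquad(v'\in V). \tag{3.8}$$

Consider the closed semialgebraic sets

$$\Omega_0=\{z\le g(x)\},\qquad\Omega=\Omega_0\cup(T\cap\{P\le0\}).$$

The second is closed because $0\in\Omega_0$.

We claim that $\Omega-\tau v'\subset\Omega$ for all $\tau\ge0$ and $v'\in V$. The set $\Omega_0$ has this property by the choice of $V$. Let $w\in\Omega\setminus\Omega_0$. The first inequality in (3.8) forces $g(x)=\max_i\varphi_i(x)<z$, so $z^k>m_i(w)$ for all $i\ge1$. These strict inequalities persist at $w-\tau v'$ for small $\tau>0$. By (3.8), so do the inequalities $H_i\le0$ and $P\le0$, and clearly $z\le\delta$ persists too. Thus every point of $\Omega$ can be moved a little in the direction $-v'$ within $\Omega$. As $\Omega$ is closed, the claim follows.

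The set $\Omega$ is neither empty nor the whole space. By the claim, after a linear change of coordinates that makes $v$ the last basis vector, $\Omega$ is the hypograph of a Lipschitz function $f:\mathbf R^n\to\mathbf R$. This function is semialgebraic. Its graph $\partial\Omega$ is covered by the zero sets of

$$z,\qquad z-\delta,\qquad z-w_j\ \ (j<n),\qquad z^k-m_i,\qquad H_i,\qquad P .$$

Hence $f$ has piecewise degree at most $d$.

*Step 3: the modulus of $f$.* Fix a small $s>0$. By (3.6), the hypersurface $\{P=0\}$ is smooth at $p(s)$ and contains an arc leaving $p(s)$ with velocity $e_n$. At $p(s)$ we have

$$z<\delta,\qquad H_i<0,\qquad z^k-m_i=0,\qquad\partial_n(z^k-m_i)>0\qquad(i\ge1).$$

The arc therefore enters the interior of $T$ and the complement of $\Omega_0$. Near the points of the arc close to but different from $p(s)$, the graph of $f$ coincides with $\{P=0\}$. By (3.8), $f$ is $C^1$ there.

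It follows that $p(s)=(y_s,f(y_s))$ in the new coordinates, and that $f(0)=0$. The tangent hyperplane $\Pi_s$ of $\{P=0\}$ at $p(s)$ is a limit of tangent hyperplanes of the graph. So it is the graph of $y\mapsto f(y_s)+A_s(y-y_s)$ for some $A_s\in\partial f(y_s)$.

The number $|f(y_s)-A_sy_s|$ is the vertical distance from 0 to $\Pi_s$. A linear change of coordinates distorts distances by a bounded factor, so (3.6) gives

$$|f(y_s)-A_sy_s|\ge c\,\frac{|\langle p(s),\nabla P(p(s))\rangle|}{\|\nabla P(p(s))\|}\ge c\,\frac{(a_1-a_0)s^d}{s^{d-a_1}}\ge c\,s^{a_1}.$$

On the other hand, $\|y_s\|\le Cs^{a_0}$. Thus $\gamma$-order semismoothness at 0 requires $a_0(1+\gamma)\le a_1$. □

Let $\gamma(n,d)$ be the supremum of the numbers $\gamma$ such that every Lipschitz semialgebraic function $f:\mathbf R^n\to\mathbf R$ of piecewise degree at most $d$ is $\gamma$-order semismooth at 0.

**Theorem 3.8.** *For all $n\ge1$ and $d\ge2$,*

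$$\frac{(d-1)^n}{16}\le\frac1{\gamma(n,d)}\le(d-1)^n .$$

*The right inequality is an equality if $n=1$ or $d=2$. If $n\ge2$ and $d\ge4$, then*

$$\frac1{\gamma(n,d)}\ge(d-2)(d-3)(d-1)^{n-2}. \tag{3.9}$$

**Proof.** The upper bound is Theorem 3.6. Example 2.2 gives $1/\gamma(n,d)\ge d-1$. This settles the cases $n=1$ and $d=2$, and also the case $d=3$, $n\le4$. Put $k=d-1$.

For $n=2$ and $d\ge4$, apply Proposition 3.7 to the monomials $w_2^k$, $w_0^kw_2$, $w_1^d$. The weights are $a=(1-k^{-2},1,1+k^{-1})$. We obtain $1/\gamma(2,d)\ge d(d-2)$, which implies (3.9).

In the remaining cases put $r=n-2$. Then either $k\ge3$ and $r\ge1$, or $k=2$ and $r\ge3$. In the $n+1$ variables $x_0,\dots,x_r,\tilde x,z$, consider the $n+1$ monomials

$$z^k,\qquad x_j^kx_{j-1}\ \ (1\le j\le r),\qquad x_0^{k-1}z\,x_r,\qquad\tilde x^{k-1}z\,x_{r-1}.$$

Each has degree at most $d$. Require each to have weight $d$. Successive elimination shows that $z$, $x_j$ and $\tilde x$ must have the respective weights

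$$1+\frac1k,\qquad1-\theta(-k)^{-j},\qquad1-\tilde\theta,$$

where

$$(k-1)\theta+\theta(-k)^{-r}=\frac1k=(k-1)\tilde\theta+\theta(-k)^{1-r}.$$

This system has the unique solution given by

$$\theta=\frac1{k\,(k-1+(-k)^{-r})},\qquad\theta-\tilde\theta=(-1)^{r-1}\frac{(k+1)\,\theta}{(k-1)k^r}.$$

Uniqueness shows that the exponent vectors are linearly independent.

In our range of parameters, $0<\theta\le4/7$ and $0<|\theta-\tilde\theta|\le2\theta/3$, so $\theta,\tilde\theta\in(0,1)$. Thus all weights are positive, $z$ has strictly the largest weight, and the smallest weight belongs to $x_0$ or $\tilde x$. Call these two variables $w_0$ and $w_1$, in order of increasing weight. Proposition 3.7 gives

$$\frac1{\gamma(n,d)}\ge\frac{a_0}{a_1-a_0}=\frac{1-\max\{\theta,\tilde\theta\}}{|\theta-\tilde\theta|}.$$

Since $1/\theta-1=(k-2)(k+1)+1+(-1)^rk^{1-r}$, we have

$$\frac{1-\theta}{|\theta-\tilde\theta|}=(k-1)(k-2)k^r+\frac{k-1}{k+1}\big(k^r+(-1)^rk\big).$$

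The ratio $a_0/(a_1-a_0)$ equals this number when $r$ is odd, and is smaller by 1 when $r$ is even. As $2k(k-1)\ge k+1$, in both cases

$$\frac1{\gamma(n,d)}\ge(k-1)(k-2)k^r+\frac{k-1}{k+1}(k^r-k).$$

For $k\ge3$ this proves (3.9), whose right side is at least $\frac29(d-1)^n$. For $k=2$ it gives $1/\gamma(n,3)\ge(2^{n-2}-2)/3$, which is at least $2^n/16$ because $n\ge5$. □

### 3.4 The modulus of semismoothness of tame mappings

In a general o-minimal structure no positive order need exist. We show that a Dini condition takes its place. Bounding an integral by the variation along a definable selection is an idea of Kurdyka [17], and integrability against $dr/r$ plays a related role in the work of Kurdyka and Parusiński [18] on gradient trajectories.

**Theorem 3.9.** *(i) Let $F:U\to\mathbf R^m$ be locally Lipschitz and tame, and let $x_0\in U$. There are $r_0,C>0$ such that*

$$\int_0^{r_0}\omega_x(r)\,\frac{dr}r\le C\qquad\text{for all }x\in B(x_0,r_0).$$

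*Moreover, $\omega_x(r)=o(1/\log(1/r))$ for each $x\in U$.*

*(ii) Let $\omega:(0,1]\to[0,\infty)$ be continuous and definable, with $\int_0^1\omega(r)\,dr/r<\infty$. Then $\omega$ is the modulus of semismoothness at 0 of a Lipschitz function on the open unit ball that is definable in some o-minimal structure.*

**Proof.** (i) Choose $r_0$ such that $F$ is definable and $L$-Lipschitz on $B(x_0,3r_0)\subset U$. Let $D$ be the set of interior points of this ball near which $F$ is $C^1$. For $x\in B(x_0,r_0)$ and $0<r<r_0$, put

$$\sigma_x(r)=\sup\{\Delta_x(y)/r: y\in D,\ \|y-x\|=r\},$$

with the value 0 if the set is empty. This is a bounded definable family. By (2.1), $\omega_x(r)\le\sigma_x(r)$ at every point of continuity of $\sigma_x$, hence for all but finitely many $r$.

By definable choice there is a definable family of unit vectors $u_x(r)$ such that, whenever $\sigma_x(r)>0$, the point $y=x+ru_x(r)$ lies in $D$ and $\Delta_x(y)/r\ge\sigma_x(r)/2$. Put

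$$g_x(r)=\frac{F(x+ru_x(r))-F(x)}r,$$

so that $\|g_x\|\le L$. Up to finitely many points, $(0,r_0)$ splits into at most $N$ intervals on which $\sigma_x$ has constant sign and all coordinates of $u_x$ and $g_x$ are $C^1$ and monotone. The number $N$ does not depend on $x$.

On an interval where $\sigma_x>0$, differentiate the identity $F(x+ru_x)-F(x)=rg_x$. This gives

$$g_x-F'(y)u_x=r\,\big(F'(y)u_x'-g_x'\big).$$

The left side has norm $\Delta_x(y)/r$, so

$$\frac{\sigma_x(r)}{2r}\le L\|u_x'(r)\|+\|g_x'(r)\|.$$

On each interval, a coordinate of $u_x$ varies by at most 2 and a coordinate of $g_x$ by at most $2L$. Integration gives the bound, with $C=4NL(n+m)$.

For fixed $x$, the function $\omega_x$ is definable, hence monotone near 0. Integrability forces its limit at 0 to vanish, so it is nondecreasing near 0. Therefore

$$\tfrac12\,\omega_x(r)\log\frac1r\le\int_r^{\sqrt r}\omega_x(s)\,\frac{ds}s\longrightarrow0 .$$

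(ii) Put $\Phi(r)=\int_0^r\omega(s)\,ds/s$ and $f(y)=\|y\|\,\Phi(\|y\|)$. A primitive of a continuous definable function is definable in the Pfaffian closure of the structure, which is o-minimal [20]. So $f$ is definable there. As above, $\omega(r)\to0$. Away from 0, $f$ is $C^1$ and its gradient has the bounded norm $\Phi(\|y\|)+\omega(\|y\|)$, so $f$ is Lipschitz. Finally,

$$\langle\nabla f(y),y\rangle-f(y)=\|y\|\,\omega(\|y\|).\qquad\square$$

## 4 An application: rates for the Newton method

Let $m=n$, and let $x^*$ be a *regular zero* of $F$: that is, $F(x^*)=0$ and every element of $\partial F(x^*)$ is invertible. We compare two iterations, each of which stops if it reaches a zero.

**Newton algorithm** [19] Choose $A_k\in\partial F(x^k)$ and set
$$x^{k+1}=x^k-A_k^{-1}F(x^k).$$

**Perturbed Newton algorithm** Draw $\xi^k$ uniformly from the unit ball, independently of the past, and set
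$$y^k=x^k+\|F(x^k)\|\,\xi^k,\qquad x^{k+1}=y^k-F'(y^k)^{-1}F(y^k).$$

The derivative in the second algorithm exists almost surely. The algorithm does not use the value of $d$.

**Theorem 4.1.** *Let $F:U\to\mathbf R^n$ be locally Lipschitz and tame, with a regular zero $x^*$. If $x^0$ is close enough to $x^*$, both algorithms are well defined (the second almost surely) and converge to $x^*$. Put $\varepsilon_k=\|x^k-x^*\|$.*

*(i) The Newton algorithm terminates or satisfies $\varepsilon_{k+1}/\varepsilon_k=o(1/k)$. In particular, $\varepsilon_k=O(b^k/k!)$ for every $b>0$.*

*(ii) If $F$ is semialgebraic of piecewise degree at most $d$, where $d\ge2$, the Newton algorithm satisfies $\varepsilon_{k+1}\le C\varepsilon_k^{1+1/(d-1)^n}$.*

*(iii) Under the assumptions of (ii), put $p=d/(d-1)$. The perturbed algorithm satisfies*

$$\mathbf E\big[\varepsilon_{k+1}\mid x^0,\dots,x^k\big]\le C\varepsilon_k^{\,p}.$$

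*Almost surely there is a random $c>0$ such that $\varepsilon_k\le\exp(-c\,p^k)$ for all large $k$.*

**Proof.** By upper semicontinuity, on a ball around $x^*$ every $A\in\partial F(y)$ is invertible, with $\|A^{-1}\|\le\kappa$ for some constant $\kappa$. Let $L$ be a Lipschitz constant of $F$ on this ball. A Newton step from $y$ produces a point $y^+$ with

$$\|y^+-x^*\|\le\kappa\,\|F(y)-A(y-x^*)\|\le\kappa\,\|y-x^*\|\,\omega_{x^*}(\|y-x^*\|). \tag{4.1}$$

Since $\omega_{x^*}(r)\to0$, on a smaller ball we also have

$$\frac{\|y-x^*\|}{2\kappa}\le\|F(y)\|\le L\|y-x^*\|. \tag{4.2}$$

In the perturbed algorithm, $\|y^k-x^*\|\le(1+L)\varepsilon_k$. So for $x^0$ close enough to $x^*$, both algorithms satisfy $\varepsilon_{k+1}\le\varepsilon_k/2$. We may assume that they do not terminate, and then $\varepsilon_{k+1}/\varepsilon_k\to0$.

If $\varepsilon_0\le1$, then $\log(1/\varepsilon_k)\ge k\log2$. Assertion (i) follows from (4.1) and Theorem 3.9. Assertion (ii) follows from (4.1) and Theorem 3.6.

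For (iii), condition on the past. By (4.2), $y^k$ is uniformly distributed on a ball of radius at least $\varepsilon_k/(2\kappa)$ contained in $B(x^*,(1+L)\varepsilon_k)$. Hence (4.1) and Corollary 3.3 give

$$\mathbf E\big[\varepsilon_{k+1}\mid x^0,\dots,x^k\big]\le C\varepsilon_k^{-n}\int_{B(x^*,(1+L)\varepsilon_k)}\Delta_{x^*}(y)\,dy\le C\varepsilon_k^{\,p}.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $\varepsilon_{k+1}\le2^k\varepsilon_k^{\,p}$ for all large $k$. For such $k$, the numbers

$$M_k=\log\frac1{\varepsilon_k}-\frac{\log2}{p-1}\Big(k+\frac1{p-1}\Big)$$

satisfy $M_{k+1}\ge pM_k$. They are eventually positive, because $\varepsilon_{k+1}/\varepsilon_k\to0$ implies $k^{-1}\log(1/\varepsilon_k)\to\infty$. Thus $M_k\ge c\,p^k$ for large $k$, which proves the last assertion. □

**Remark 4.2.** Only the exponent in (iii) is independent of the dimension; the constants and the neighborhood depend on $F$. Also, Theorem 3.8 concerns the order of semismoothness. We do not claim that the rate in (ii) is attained along an entire Newton sequence.
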